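# An arithmetic criterion for linear convergence of the Levenberg-Marquardt method at multiple roots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unit-step Levenberg-Marquardt method with parameter $\lambda_k=\|J_k^TF_k\|$ at an isolated root of an analytic system, where the Jacobian has corank one and the multiplicity is $p\ge2$. The method converges from a full neighborhood of the root. Under a generic condition on the second derivative, its speed depends on an arithmetic property of $p$. If $2p-1$ divides $2^j+1$ for some $j$, convergence is linear from almost every nearby starting point. If it does not, and an explicit constant of the problem exceeds a sharp threshold, then almost every nearby starting point needs at least a constant times $\log(1/\varepsilon)\log\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. Some starting points attain this order. For the system $x_1=x_2^2$, $x_2^p=0$, convergence is linear for almost every nearby start when $p=2,3,5,6,7,9,10$, and for almost none when $p=4,8,11,12$.

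**Keywords:** systems of nonlinear equations; Levenberg-Marquardt method; singular solution; convergence rate; tent map

**Mathematics Subject Classification:** 65H10, 65K05, 37E05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have Jacobian $J$. The Levenberg-Marquardt (LM) method approximates a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

by the iteration

$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k,\qquad x_{k+1}=x_k+d_k, \tag{1.2}$$

where $F_k=F(x_k)$ and $J_k=J(x_k)$.

Under a local error bound, many parameters give quadratic convergence. Yamashita and Fukushima [11] take $\lambda_k=\|F_k\|^2$, and Fan and Yuan [5] take $\|F_k\|^\delta$ with $\delta\in[1,2]$. Fischer [6] uses

$$\lambda_k=\|J_k^TF_k\|. \tag{1.3}$$

Behling et al. [2] consider $\|J_k^TF_k\|^\delta$ with $\delta\le1$. The adaptive rule of Zheng, Chen and Ma [12] equals $\|J_k^TF_k\|^\delta$ with $\delta\in[1,2]$ near a solution. The two families meet in (1.3), which is their only member whose iterates are unchanged when $F$ is rescaled.

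The experiments in [12] include systems whose Jacobian has rank $n-1$ at the root. If such a root is isolated, the error bound assumed in that paper fails. Only a Hölderian bound of order $1/p$ holds, where $p\ge2$ is the multiplicity. This suggests a question: *for which multiplicities does (1.2)–(1.3) still converge linearly?* For one equation in one unknown the answer is all of them, with Newton's ratio $(p-1)/p$.

The closest results for systems are of two kinds. Building on Griewank [7], Izmailov, Kurennoy and Solodov [9] prove linear convergence of the LM method with a residual-based parameter from a starlike domain; see also [3]. They assume 2-regularity, which for a square system of corank one means $p=2$. Without it, even Newton's method can behave erratically [8]. Ahookhosh et al. [1] allow gradient-based parameters under a Hölderian bound. For a purely gradient-based parameter, their first theorem needs an order above $1/2$, and their second needs a sufficiently small exponent $\delta$. To our knowledge, the published theory does not determine the rate of (1.2)–(1.3) for $p\ge3$.

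We consider isolated corank-one roots of analytic systems. We first prove convergence from a full neighborhood, with the sharp worst-case rate $k^{-3/(2p-4)}$ for $p\ge3$. Under a generic condition on $F''(x^*)$, we then prove the following.

- If $2p-1$ divides some $2^j+1$, convergence is linear from almost every nearby point.
- Otherwise there are explicit constants $a$ and $a_*$. If $a>a_*$, almost every nearby point needs at least a constant times $\log(1/\varepsilon)\log\log(1/\varepsilon)$ iterations, and some points attain this order. If $a<a_*$, convergence is linear from a nonempty open set.

Our coordinates come from the Lyapunov-Schmidt reduction. Davis, Drusvyatskiy and Jiang [4] use a similar valley to design a gradient method that interlaces short and long steps; here such a pattern arises by itself. Lemma 3.2 adapts the classical principle that almost all orbits escape from an expanding map with a hole, for which see [10].

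Section 2 analyzes one step and proves local convergence. Section 3 establishes the criterion. Section 4 gives examples, and Section 5 concludes.

## 2. Local convergence at a multiple root

Throughout, the method is (1.2)–(1.3), and the following assumption holds.

**Assumption 2.1.** *$F$ is real analytic near an isolated solution $x^*$ of (1.1), $n\ge2$, and $\operatorname{rank}J(x^*)=n-1$.*

The method commutes with translations and rotations. We may therefore take $x^*=0$, $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and $J(0)=[A\ \ 0]$, with $H=A^TA$ invertible. Write $J=[F_u\ \ F_t]$ and set

$$z=F_u^TF,\qquad y=\|z\|,\qquad r=y+|t|.$$

Since $z=Hu+O(\|x\|^2)$, the pair $(z,t)$ is an analytic coordinate system, and $r\asymp\|x\|$. The *valley* $z=0$ is a curve $u=u(t)=O(t^2)$. As the root is isolated,

$$\phi(t):=F(u(t),t)=bt^p+O(t^{p+1})$$

for a vector $b\ne0$ and an integer $p\ge2$. We call $p$ the multiplicity; for $m=n$ it is the usual one. Put

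$$N=2p-1,\qquad \gamma=p\|b\|^2,\qquad W(x)=p-1+\frac{y}{\gamma t^{N-1}}\quad(t\neq0).$$

Finally, let $B(d)=\frac12A^TF''(0)[d,d]$ and

$$K=B(0,1),\qquad Q(z)=\|z\|H^{-1}z+B(H^{-1}z,0).$$

**Assumption 2.2.** *$K\ne0$, and $Q(z)\ne0$ for all $z\ne0$.*

This assumption is used only where stated. For fixed $H$ it excludes a closed null set of quadratic maps $B$. Indeed, $Q(z)=0$ imposes $n-1$ independent affine conditions on $B$, while the unit vectors $z$ form a set of dimension $n-2$.

We work in $U=\{r<r_*\}$ with $r_*$ sufficiently small. Unless a particular orbit or interval has been fixed, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $F$. A subscript $+$ denotes the next iterate.

**Lemma 2.1.** *For $x\in U\setminus\{0\}$ the step is well defined. There is a number $s$ such that, with $D=y+|s|$,*

$$t_+=t-s+O(rD),\qquad z_+=Q(z)+s^2K+O\big(y|s|+r^{1/2}D^2\big), \tag{2.1}$$

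*and*

$$s=O(r^{1/2}y)\ \text{ if } y\ge|t|^{p-3/4},\qquad s=\frac{t}{W+1}\big(1+O(r^{1/4})\big)\ \text{ if } y\le|t|^{p-3/4}. \tag{2.2}$$

*Proof.* Let $S=F_u^TF_u$ and $\Pi=I-F_uS^{-1}F_u^T$. Put $h=S^{-1}F_u^TF_t=O(r)$, $\sigma=\Pi F_t$ and $\rho=\Pi F$. Then

$$F=F_uS^{-1}z+\rho,\qquad F_t=F_uh+\sigma,\qquad J^TF=(z,\ h^Tz+\sigma^T\rho).$$

On the valley, $\Pi\phi=\phi$ and $\sigma=\Pi\phi'$. In particular $\Pi(0)b=b$. Off the valley, $\phi(t)=F+F_u(u(t)-u)+O(y^2)$, so $\rho=\Pi\phi(t)+O(y^2)$. Hence

$$\sigma=pbt^{p-1}+O(|t|^p+y),\qquad \rho=bt^p+O(r|t|^p+y^2). \tag{2.3}$$

It follows that $J^TF\ne0$ and

$$\sigma^T\rho=O(|t|^N+y|t|^p+ry^2),\qquad \lambda=y+O(ry+|t|^N). \tag{2.4}$$

Define $s=\sigma^T\rho/(\sigma^T\sigma+\lambda)$. The first part of (2.2) follows from (2.4) and $\lambda\ge y$. If $y\le|t|^{p-3/4}$, then (2.3) and (2.4) give

$$s=\frac{\gamma t^N}{p\gamma t^{N-1}+y}\big(1+O(r^{1/4})\big),\qquad\text{so}\qquad |s|\asymp\min\{|t|,\ |t|^N/y\}. \tag{2.5}$$

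This is the second part. In both cases $c|t|^{N/2}\le D\le Cr$. Consequently $\lambda=y+O(rD)$ and $\rho=O(r^{1/2}D)$.

Subtract $h^T$ times the first block row of (1.2) from the last row. The system becomes

$$(S+\lambda I)d_u+Sh\,d_t=-z,\qquad (\sigma^T\sigma+\lambda)d_t=-\sigma^T\rho+\lambda h^Td_u.$$

Thus $d=-(H^{-1}z,s)+O(rD)$, which gives the formula for $t_+$. Moreover,

$$F+Jd=-\lambda F_uS^{-1}d_u+\rho+\sigma d_t=O(r^{1/2}D),$$

and so $F(x+d)=O(r^{1/2}D)$. By Taylor's formula,

$$z_+=F_u(x)^TF(x+d)+O(r^{1/2}D^2)=-\lambda d_u+B(d)+O(r^{1/2}D^2).$$

Substituting the estimates for $\lambda$ and $d$ proves (2.1). ∎

We record three special cases. If $y\ge|t|^{p-3/4}$, then

$$t_+=t+O(r^{3/2}),\qquad z_+=Q(z)+O(r^{1/2}y^2). \tag{2.6}$$

If $y\le|t|^{p-1/4}$, then $y=O(r^{1/2}|s|)$ by (2.5), and

$$t_+=t-\frac{t}{W+1}\big(1+O(r^{1/4})\big),\qquad z_+=\frac{t^2}{(W+1)^2}\big(K+O(r^{1/4})\big). \tag{2.7}$$

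If $|t|^{p-1/4}\le y\le|t|^{p-3/4}$, then $D=O(|t|^{p-3/4})$, and

$$y_+=O(|t_+|^{N-1/2}). \tag{2.8}$$

On the cone $\mathcal C=\{x\in U:y<|t|\}$, the lemma also gives

$$1/3\le t_+/t\le2,\qquad y_+\le Ct_+^2. \tag{2.9}$$

**Theorem 2.1.** *For every $x_0\in U$, the sequence $r_k$ decreases to zero (the iteration stops if it reaches $0$). If $p=2$, convergence is at least R-linear. If $p\ge3$, then*

$$\|x_k\|=O\big(k^{-3/(2p-4)}\big).$$

*If $p\geq3$ and $K\ne0$, there are starting points arbitrarily near $0$ with $\|x_k\|\asymp k^{-3/(2p-4)}$.*

*Proof.* In both cases of (2.2), $|t_+|\le|t|-|s|+O(r^{1/2}D)$ and $y_+=O(D^2)=O(rD)$. Hence $r_+\le r-D/2$.

Suppose $D\le r^{N/3}/4$. Then $|t_+|\ge r/2$ and $y_+\le Cr^{2N/3}$. Since $2N/3>p-1/4$, estimate (2.5) applies at $x_+$ and gives $D_+\ge cr^{N/3}$. So in every case

$$r_{k+2}\le r_k-cr_k^{N/3}.$$

This yields both upper bounds.

For the last claim, put $Y=y|t|^{-2N/3}$ and $Y_*=(\gamma^2\|K\|)^{1/3}$. For $Y\in[Y_*/2,2Y_*]$, formula (2.7) gives, as $r\to0$,

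$$|t|-|t_+|\asymp|t|^{N/3},\qquad Y_+=Y_*^3Y^{-2}(1+o(1)).$$

Take a path along which $Y$ stays in this interval and joins its endpoints. The images of its ends have $Y$ close to $4Y_*$ and $Y_*/4$. Hence some subpath has an image with the same property as the original path. Repeating this and intersecting the nested subpaths gives an orbit with $Y_k\in[Y_*/2,2Y_*]$ for all $k$. Along it, $|t_k|\asymp k^{-3/(N-3)}$. ∎

In particular, both $U$ and $\mathcal C$ are invariant.

## 3. Convergence rate from almost every starting point

In this section Assumptions 2.1 and 2.2 hold. Let $P$ be the least positive integer with $2^P\equiv\pm1\pmod N$. Define $M$, $\chi\in\{-1,1\}$ and $\nu$ by

$$M=2^P\equiv\chi\pmod N,\qquad \nu=\frac1{16M}.$$

Then $\chi=-1$ exactly when $N$ divides $2^j+1$ for some $j\geq 1$.

By (2.6) and (2.7), steps that barely change $t$ act on the exponent $\log y/\log|t|$ approximately as the tent map

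$$T(e)=\min\{2e,\ 2N-2e\}.$$

To follow the constants as well, set $(e_1,\epsilon_1,Z_1)=(2,1,K)$ and

$$(e_{j+1},\epsilon_{j+1},Z_{j+1})=\begin{cases}(2e_j,\ \epsilon_j,\ Q(Z_j)),& e_j<N/2,\\[2pt] (2N-2e_j,\ -\epsilon_j,\ \gamma^2K/\|Z_j\|^2),& e_j>N/2.\end{cases}$$

Each $e_j$ is an even integer in $[2,N-1]$, and $e_j\equiv\epsilon_j2^j\pmod N$. The only such integer congruent to $\pm1$ is $N-1$. Therefore $e_j\le N-3$ for $j<P$, while $e_P=N-1$ and $\epsilon_P=-\chi$. Define

$$a=\|Z_P\|/\gamma>0,\qquad f(w)=p-1+aw^{\chi M}. \tag{3.1}$$

By induction, $Z_j$ is proportional to $\gamma^{(e_j-\epsilon_j2^j)/N}$. Hence

$$a=a_0\gamma^{(\chi M-1)/N}, \tag{3.2}$$

where $a_0$ depends only on $p$, $K$ and $Q$.

**Lemma 3.1.** *Let $x_0\in\mathcal C$, $r=r_0$, and $w=W(x_0)\le r^{-2\nu}$. Then*

$$W(x_P)=f(w)\big(1+O(r^{1/4})\big),\qquad t_j=\frac{w}{w+1}\,t_0\big(1+O(r^{1/4})\big)\quad(1\le j\le P).$$

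*Moreover, $W(x_j)\ge1/r$ for $0<j<P$.*

*Proof.* We show by induction that, for $1\le j\le P$,

$$z_j=|t_1|^{e_j}w^{-\epsilon_j2^j}\big(Z_j+O(r^{1/4})\big),\qquad t_j=t_1\big(1+O(r^{1/4})\big). \tag{3.3}$$

Since $N-1-2\nu>p-1/4$, formula (2.7) applies at $x_0$. It gives the stated value of $t_1$ and the case $j=1$.

Suppose (3.3) holds for some $j<P$. As $1\le w^{2^j}\le r^{-1/16}$, we have

$$cr^{e_j+1/16}\le y_j\le Cr^{e_j-1/16}.$$

Because $e_j\le N-3$, this implies $W(x_j)\ge1/r$. If $e_j\le p-1$, then (2.6) applies, and (3.3) follows for $j+1$ because $Q$ is positively homogeneous of degree two. If $e_j\ge p$, then (2.7) applies and gives

$$t_{j+1}=t_j(1+O(r)),\qquad z_{j+1}=\gamma^2t_j^{2N}y_j^{-2}\big(K+O(r^{1/4})\big).$$

This again yields (3.3) for $j+1$. Taking $j=P$ gives the formula for $W(x_P)$. ∎

The slow orbits of Theorem 2.1 never satisfy the hypothesis of Lemma 3.1. We now show that almost all orbits eventually do.

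**Lemma 3.2.** *For almost every $x_0\in U$ there is a $k$ with $x_k\in\mathcal C$ and $W(x_k)\le r_k^{-2\nu}$.*

*Proof.* Let

$$\Omega_1=\{y>|t|^{p-3/4}\},\qquad \Omega_2=\{|t|^{N-1-\nu}<y<|t|^{p-1/4}\}.$$

On $\Omega_1$ we have $y_+\asymp y^2$. Together with (2.9), this shows that a nonzero point has a nonzero image. It also gives an integer $R$ such that no $R$ consecutive iterates lie in $\mathcal C\cap\Omega_1$. By (2.8), a nonzero orbit that violates the conclusion stays in $\Omega_1\cup\Omega_2$.

Fix $z_0\ne0$ and let a dot denote differentiation with respect to $t_0$. By Fubini's theorem, it suffices to show that the violating values of $t_0$ form a null set. In this proof, $o(\cdot)$ is uniform as $r_*\to0$.

*Step 1: derivative estimates.* Around a point of $\Omega_1\cup\Omega_2$, consider the complex neighborhood $\|z'-z\|\le y/10$, $|t'-t|\le r/10$. The expansions (2.3) remain valid there. They give $h^Tz'+\sigma^T\rho=O(ry)$ and $\sigma^T\sigma=O(r^\nu y)$, while $|z'^Tz'-y^2|\le y^2/4$.

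Thus $\lambda$ and $\|z\|=(z^Tz)^{1/2}$ extend holomorphically, and $|\sigma^T\sigma+\lambda|\asymp|\lambda|\asymp y$. This bound replaces positivity in the proof of Lemma 2.1. That proof therefore gives, on the complex neighborhood,

$$t_+=t+O(r^{1+\nu}),\qquad z_+=\begin{cases}Q(z)+O(r^\nu y^2)&\text{for }\Omega_1,\\ \gamma^2t^{2N}(z^Tz)^{-1}(K+O(r^\nu))&\text{for }\Omega_2.\end{cases}$$

Put $\Theta=\|\dot z\|/y+|\dot t|/r$. Cauchy's estimates yield

$$\dot t_+=\dot t+O(r^{1+\nu}\Theta),\qquad \dot z_+=O(r^\nu y_+\Theta)+\begin{cases}Q'(z)\dot z&\text{on }\Omega_1,\\ (2N\dot t/t-2\dot y/y)\,z_+&\text{on }\Omega_2.\end{cases} \tag{3.4}$$

*Step 2: the initial stay in $\Omega_1$.* Let $q_k=r_k\|\dot z_k\|/(y_k|\dot t_k|)$, so that $q_0=0$. If $x_k\in\Omega_1$ and $q_k\le1$, then (3.4) gives

$$\dot t_{k+1}/\dot t_k\ge\tfrac12,\qquad q_{k+1}\le C\frac{r_{k+1}}{r_k}(q_k+r_k^\nu).$$

If $x_{k+1}\notin\mathcal C$, then $r_{k+1}\le2y_{k+1}\le Cr_k^2$, so the factor $Cr_{k+1}/r_k$ is below $1/2$. The initial stay in $\Omega_1$ contains at most $R$ other steps, and in those the factor is at most $C$. Hence $q_k=o(1)$ as long as $x_0,\dots,x_{k-1}\in\Omega_1$.

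Let $\mathcal I_k$ be the set of $t_0$ for which $x_0,\dots,x_k\notin\mathcal C$. On this set $\dot t_k\ge2^{-k}$, and $t_k/y_k$ has positive derivative. By induction $\mathcal I_k$ is an interval. Its length is at most $2^{k+1}\sup_{\mathcal I_k}r_k$, which tends to zero because $r_k$ decreases quadratically there. So at most one $t_0$ has an orbit that misses $\mathcal C$.

Every other violating orbit visits $\Omega_2$. As $\Omega_1$ and $\Omega_2$ are open, the corresponding $t_0$ are covered by countably many compact intervals $\mathcal I$, on each of which $x_0,\dots,x_{j-1}\in\Omega_1$ and $x_j\in\Omega_2$ for a fixed $j$. Fix one such interval.

*Step 3: expansion.* For $k>j$ put

$$\xi_k=\dot y_k/y_k,\qquad \eta_k=\dot t_k/t_k,\qquad \Delta_k=\min_{0\le e\le N}|\xi_k-e\eta_k|.$$

We claim that, as long as the preceding iterates lie in $\Omega_1\cup\Omega_2$,

$$|\eta_k|\le\Delta_k,\qquad \dot z_k=\xi_kz_k+o(y_k\Delta_k). \tag{3.5}$$

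For $k=j+1$ this follows from (3.4) and $q_j=o(1)$, which give $\xi_k=(2N+o(1))\eta_k\ne0$.

Assume (3.5) and let $x_k\in\Omega_1\cup\Omega_2$. Then $\Theta_k=O(\Delta_k)$. Using (3.4) and $Q'(z)z=2Q(z)$, we obtain

$$\eta_{k+1}=\eta_k+o(\Delta_k),\qquad \xi_{k+1}=o(\Delta_k)+\begin{cases}2\xi_k&\text{on }\Omega_1,\\ 2N\eta_k-2\xi_k&\text{on }\Omega_2.\end{cases}$$

Both affine maps of $\xi_k$ double distances and send the segment between $0$ and $N\eta_k$ onto a segment containing it. Therefore

$$\Delta_{k+1}\ge(2-o(1))\Delta_k, \tag{3.6}$$

and the first part of (3.5) persists. The error in the second part does not accumulate. By (3.4), each visit to $\Omega_2$ resets its relative size to $O(r_*^\nu)$. Each of the fewer than $R$ steps before the next visit multiplies it by a bounded factor and adds $O(r_*^\nu)$. This proves the claim.

*Step 4: counting.* Let $E_k=\log y_k/\log|t_k|$. Membership of $x_k$ in $\Omega_1$, or in $\Omega_2$, means that $E_k$ lies in a fixed subinterval of $[0,N]$. Consider a parameter interval on which the itinerary through $\Omega_1,\Omega_2$ is fixed up to time $k-1$. Wherever $E_k\in[0,N]$, the derivative

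$$\dot E_k=(\xi_k-E_k\eta_k)/\log|t_k|$$

has modulus at least $\Delta_k/\big|\log|t_k|\big|$. Its sign is that of $-\xi_k$, which is constant on the interval.

By induction, each itinerary up to time $k$ therefore defines a subinterval of $\mathcal I$. By (2.9), $\log|t_k|=O(k)$. By (3.6), the subinterval has length $O\big(k(2-o(1))^{-k}\big)$.

After time $j$, no itinerary contains $R$ consecutive visits to $\Omega_1$. Hence there are $O\big((2^R-1)^{k/R}\big)$ itineraries. For small $r_*$ we have $2-o(1)>(2^R-1)^{1/R}$, so the total length tends to zero. ∎

The rest of the analysis depends on whether $f$ is decreasing or increasing.

**Case 1: $2p-1$ divides $2^j+1$ for some $j$**

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\chi=-1$. For almost every $x_0\in U$ there is a $w>p-1$ with $f(f(w))=w$ such that*

$$\lim_{k\to\infty}\frac{\|x_{k+2P}\|}{\|x_k\|}=\frac{w}{w+1}\cdot\frac{f(w)}{f(w)+1}<1.$$

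*In particular, convergence is R-linear.*

*Proof.* Take $k$ from Lemma 3.2 and put $w_i=W(x_{k+iP})$. Since $f\le p-1+a$ on $[p-1,\infty)$, Lemma 3.1 applies at all the times $k+iP$. The sequence $w_i$ is bounded, and $w_{i+1}=f(w_i)+o(1)$ as $i\to\infty$.

The map $g=f\circ f$ is increasing, analytic and not the identity, so its fixed points are isolated. Suppose $\liminf w_{2i}<\limsup w_{2i}$, and choose $v$ strictly between them with $g(v)\ne v$. If $g(v)>v$, then for large $i$ the inequality $w_{2i}\ge v$ implies $w_{2i+2}>v$. This contradicts $\liminf w_{2i}<v$. The case $g(v)<v$ is symmetric.

Thus $w_{2i}\to w=g(w)$ and $w_{2i+1}\to f(w)$. The limit formula follows from Lemma 3.1, because $\|x_k\|/|t_k|\to1$ by (2.9). ∎

**Case 2: $2p-1$ divides no number $2^j+1$**

Now $f(w)=p-1+aw^M$. It has no positive fixed point exactly when $a>a_*$, where

$$a_*=\max_{w\ge p-1}\frac{w-p+1}{w^M}=\frac{(M-1)^{M-1}}{M^M(p-1)^{M-1}}<1.$$

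Let $k(\varepsilon)$ be the first index with $\|x_k\|\le\varepsilon$, and let $f^i$ denote the $i$th iterate of $f$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\chi=1$.*

*(a) If $a>a_*$, then $G=\sum_{i\ge0}\log\big(1+1/f^i(p-1)\big)$ is finite. Every orbit that enters $\mathcal C$, and hence almost every orbit in $U$, satisfies*

$$\liminf_{\varepsilon\to0}\frac{k(\varepsilon)}{\log(1/\varepsilon)\,\log_2\log(1/\varepsilon)}\ge\frac1G.$$

*No such orbit converges R-linearly.*

*(b) If $a>a_*$, there are starting points arbitrarily near $0$ with $k(\varepsilon)\asymp\log(1/\varepsilon)\log\log(1/\varepsilon)$.*

*(c) If $a<a_*$, convergence is R-linear from an open set whose closure contains $0$.*

*Proof.* Put $L=\log(1/r)$ and $\omega=(\log W)/L$. The sequence $L_k$ increases to infinity. Lemma 3.1 applies at every point of $\mathcal C$ with $\omega\le2\nu$. We call the next $P$ steps from such a point a *return*.

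If $a>a_*$, then $\inf_{w\ge p-1}f(w)/w>1$, so $G<\infty$. Moreover, for some $\theta>1$, the values $w_i$ of $W$ along consecutive returns satisfy

$$w_{i+1}\ge\theta w_i,\qquad \log w_{i+1}=M\log w_i+O(1). \tag{3.7}$$

The $i$th return increases $L$ by $\log(1+1/w_i)+O(r^{1/4})$.

(a) We divide the tail of the orbit into blocks. Consider the first iterate of a block.

If $W>L^2$, the block is a single step. By (2.1), (2.2) and (2.9), it increases $L$ by $O(L^{-2})$.

If $W\le L^2$, let $i_0=\lfloor\log_M(L/\log^2L)\rfloor$. For large $L$, induction with (3.7) gives

$$\log w_i\le3M^i\log L\le2\nu L\qquad(i\le i_0).$$

So $i_0$ consecutive returns occur, and we take them as the block. Its length is $Pi_0=(1+o(1))\log_2L$. We have $w_i\ge\theta^i$ for all $i\le i_0$, and $w_i\ge f^i(p-1)-o(1)$ for each fixed $i$. The block therefore increases $L$ by at most $G+o(1)$.

In both cases, $L\log_2L$ increases by at most $G+o(1)$ times the length of the block. An unfinished block contributes $O(\log L)$. Summation gives $L_k\log_2L_k\le(G+o(1))k$, which proves (a).

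(b) Some iterate of $T$ maps the interval $(N-1-\nu,N-1)$ onto $[0,N]$. We can therefore choose an irrational $\zeta\in(0,\nu)$ and an integer $l\geq 1$ such that

$$T^j(N-1-\zeta)<N-1\quad(0\le j<l),\qquad T^l(N-1-\zeta)>N-1.$$

These numbers are at least $2$ and differ from $N/2$.

Suppose $r\to0$ and $\log y/\log|t|\to e\in[2,N-1)\setminus\{N/2\}$. By Lemma 2.1 and (2.5), $t_+/t\to1$. Also $y_+\asymp y^2$ if $e<N/2$, and $y_+\asymp t^{2N}/y^2$ if $e>N/2$. So the next exponent tends to $T(e)$. Consequently, for small $r_*$:

(i) A point of $\mathcal C$ with $\omega=\zeta$ has $W<p$ after $l$ steps.

Fix $\zeta'>0$ with $(2M)^{l+1}\zeta'<\zeta$. A return replaces $\omega$ by $M\omega+O(1/L)$, and $M\geq4$. Together with the last assertion of Lemma 3.1, this gives:

(ii) A point of $\mathcal C$ with $\zeta'\le\omega\le2M\zeta'$ has $\omega\ge\zeta'$ after $l$ steps.

Take a segment of starting points with $t$ small and fixed, $z$ on a fixed ray, and $\gamma t^{N-1}\le y\le t^2$. Call a compact subsegment $\mathcal I$ *admissible at time $k$* if $W(x_k)=p$ at one endpoint $\alpha$ and $\omega(x_k)\ge\zeta'$ at the other. The whole segment is admissible at time $0$.

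Let $\mathcal I$ be admissible at time $k$, and write $L_\alpha=L_k(\alpha)$. Let $i$ be the first index at which the orbit of $\alpha$ has $\omega(x_{k+iP})\ge\zeta'$. By (3.7), $M^i\asymp L_\alpha$, and this value of $\omega$ is at most $2M\zeta'$.

For $j=0,\dots,i$ in turn, cut the segment at the first point, counted from $\alpha$, where $\omega(x_{k+jP})=\zeta$, if there is one. Keep the part containing $\alpha$. All retained points make $i$ consecutive returns. At the far endpoint, $\omega$ starts at $\zeta'$ or above and at least doubles with each return, except when it is cut back to $\zeta$. Since $i$ is large, it equals $\zeta$ at the end.

By (i), (ii) and the intermediate value theorem, the retained part contains a segment $\mathcal I'$ that is admissible at time

$$k'=k+iP+l\le k+C\log L_\alpha.$$

For points of $\mathcal I'$, (3.7) gives

$$M^i\big(\log W(x_k)-C\big)\le\log W(x_{k+iP})\le CL_k.$$

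If $L_k\le2L_\alpha$, this shows that $W(x_k)\le C$, and hence $L_{k'}\ge L_k+c$. If $L_k>2L_\alpha$, then $L_{k'}>2\min_{\mathcal I}L_k$. In either case,

$$\min_{\mathcal I'}L_{k'}\ge\min_{\mathcal I}L_k+c.$$

Repeat the construction to obtain nested segments with times $k_j$. By (2.9), $L_k\le L_0+2k$, so $k_j=O(j\log j)$. A point common to all the segments satisfies $L_{k_j}\ge cj$. This is the upper bound in (b), and (a) supplies the lower bound.

(c) Choose $v>p-1$ with $f(v)<v$. Since $f$ is increasing, for small $r_*$ a return maps the open set $\{x\in\mathcal C:W<v\}$ into itself. Each return multiplies $|t|$ by at most $v/(v+1)+O(r^{1/4})<1$. ∎

By (3.2), the condition $a>a_*$ holds whenever $\|b\|$ is large enough relative to $K$ and $Q$.

## 4. Examples

**Example 4.1.** Let $F(u,t)=(u-t^2,\ t^p)^T$. Then $z=u-t^2$, $K=-1$, $Q(z)=|z|z$ and $\gamma=p$. Both assumptions hold, and

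$$a=p^{(\chi M-1)/N}.$$

If $\chi=1$, then $a\ge p>a_*$. So the method converges R-linearly from almost every point near the root if $2p-1$ divides some $2^j+1$, and from almost no such point otherwise. Table 1 lists the first cases.

**Table 1.** Behavior from almost every nearby starting point in Example 4.1.

| $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $2p-1$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 | 23 |
| $P$ | 1 | 2 | 3 | 3 | 5 | 6 | 4 | 4 | 9 | 6 | 11 |
| R-linear | yes | yes | no | yes | yes | yes | no | yes | yes | no | no |

For $p=4$ we have $f(w)=3+4w^8$ and $G\approx0.2877$.

Both cases occur infinitely often. Every $p=2^j+1$ belongs to Case 1. Every multiple of $4$ belongs to Case 2, because then $N\equiv7\pmod8$, and the Jacobi symbols are $(2/N)=1$ and $(-1/N)=-1$.

**Example 4.2.** For $p=2$ we have $P=1$ and $f(w)=1+a/w^2$, with

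$$a=\frac{\|J(x^*)^Tq\|}{\|\Pi(x^*)q\|^2},\qquad q=F''(x^*)[v,v],$$

where $v$ is a unit null vector of $J(x^*)$. Two distinct points $w,w'$ form a cycle of $f$ exactly when $w+w'=ww'=a$. Such a cycle exists precisely for $a>4$. Its multiplier is $4/a<1$, so it is attracting, and the corresponding two-step ratio in Theorem 3.1 is $a/(2a+1)$.

Consider the rank-one modification of Rosenbrock's function tested in [12]. There $v=(1,1)^T/\sqrt2$, $A=(-30,-1)^T/\sqrt2$ and $q=(-10,0)^T$. Assumption 2.2 holds, and $a=2703/\sqrt2\approx1911$. Along the attracting cycle, the error is multiplied by about $0.4999$ every two steps. This is half the speed suggested by the scalar case.

## 5. Conclusions

At an isolated corank-one root of an analytic system, the unit-step LM method with $\lambda_k=\|J_k^TF_k\|$ converges from a full neighborhood. Under Assumption 2.2, its long steps obey the return map $w\mapsto p-1+aw^{\chi2^P}$, where $2^P\equiv\chi\pmod{2p-1}$. If $\chi=-1$, the long steps recur periodically, and almost every nearby orbit converges linearly. If $\chi=1$ and $a>a_*$, each run of long steps dies out, and the iteration count grows by at least a factor of order $\log\log(1/\varepsilon)$.

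Two questions remain open for $\chi=1$. We have shown that the order in Theorem 3.2(a) is attained by some starting points, but not that it is attained by almost all. For $a\le a_*$, we have not determined the behavior of almost every orbit.
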